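\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tO}{\widetilde O}
\newcommand{\fl}[1]{\left\lfloor #1\right\rfloor}

\title{Faster Algorithms and Matching Lower Bounds\\ for Planning with Participation Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal controls a finite-horizon Markov decision process and must keep an agent's expected onward utility nonnegative after every history. Zhang, Cheng and Conitzer showed that her optimal policy can be found in polynomial time. With $n$ states, $m$ actions and $L$-bit inputs, their algorithm uses $O(mn^5L)$ arithmetic operations and $\tO(mn^7L^2)$ bit operations. We reduce the bit complexity to $\tO(mn^{4.372}L)$ for every horizon. For short horizons we determine the optimal exponents. When the horizon is $n^{o(1)}$, our algorithm needs $\tO(mn^{\omega+o(1)})$ arithmetic operations, independently of $L$, where $\omega$ is the exponent of matrix multiplication. Unconditionally, computing the optimal value requires $\Omega(n^\omega)$ operations, even with two actions and horizon six. On sparse environments with constant horizon and $N$ transitions, our algorithm takes time $\tO(nNL)$, and the Strong Exponential Time Hypothesis rules out time $O((nN)^{1-\delta})$ already for $L=O(\log n)$.
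\end{abstract}

\section{Introduction}

{\em How much harder is it to plan for someone who can walk away?}
Think of a firm that schedules prices and upgrades for a subscriber. If the subscriber is locked in, the firm faces an ordinary Markov decision process (MDP), which one pass of backward induction solves in linear time. If he may cancel, the firm (the {\em principal}) must make staying worthwhile for him (the {\em agent}) after every history. Promises made early then have to be honored late, and optimal plans need both memory and randomness.

Zhang, Cheng and Conitzer~\cite{zcc22b} proved that this problem still has an exact polynomial-time algorithm. Its running time is far from that of backward induction, however, and their result does not say whether any of this gap is necessary. We ask:
\begin{quote}\em
What is the computational cost of participation constraints?
\end{quote}

\subsection{Our Results}

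Let $H<n$ be the horizon and $N\le mn^2$ the number of positive transition probabilities. Fix any constant $\tau\in(\omega,3]$. One may take $\tau=2.372$~\cite{adv}, and a recent preprint~\cite{oai} allows any $\tau>9/4$. The notation $\tO$ hides powers of $\log(nmL)$.

The main theorem of~\cite{zcc22b} states a bound of $\mathrm{poly}(n,m,L)$. The explicit figures below come from counting the loops of that algorithm (Section~\ref{sec:natural}).

\begin{center}\small
\begin{tabular}{lccc}
\toprule
& \cite{zcc22b} & Theorem~\ref{thm:main} & Lower bound\\
\midrule
Bit operations & $\tO(mn^7L^2)$ & $\tO(mn^{\tau+1}HL)$ & \\
Arithmetic operations & $O(mn^5L)$ & $O(mn^\tau H^{4-\tau}\log N)$ & $\Omega(n^\omega)$\\
Time, sparse case & $\tO(n^5N)$ & $\tO(nN)$ & $(nN)^{1-o(1)}$\\
\bottomrule
\end{tabular}
\end{center}

In the sparse case, $H$ is constant, $L=O(\log n)$, and each action has polylogarithmically many successors. All our algorithms are deterministic and exact, and they improve on~\cite{zcc22b} at every horizon.

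The first lower bound (Theorem~\ref{thm:mm}) is unconditional. It shows that for $m,H=n^{o(1)}$ the arithmetic complexity of the problem is $n^{\omega+o(1)}$. The second (Theorem~\ref{thm:ov}) assumes the Strong Exponential Time Hypothesis (SETH). It shows that in the sparse case, participation constraints cost a factor of $n^{1\pm o(1)}$ over backward induction. We do not claim that our dependence on $H$ is optimal.

\subsection{Related Work}

The problem was introduced in~\cite{zcc22a}, with an approximation scheme and exact algorithms for special cases, including constant horizon. The closest work is~\cite{zcc22b}. From it we take the evaluation of Pareto frontiers along a direction, the idea of storing one binding point per state, and the use of a direction as the policy's memory. We reprove what we need in order to handle ties. The same authors extended their method to turn-taking games~\cite{zcc23}, again using bisection. Gan and Mandal~\cite{gm} treat onward constraints in discounted MDPs and give a bicriteria approximation in time polynomial in the inverse errors. We know of no earlier superlinear lower bound for our problem. Chatterjee et al.~\cite{cdhs} prove conditional lower bounds for qualitative planning objectives.

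In economics, summarizing a history by a weight that rises when a participation constraint binds is a classical idea~\cite{tw,mm}. On the algorithmic side, our search is an application of Megiddo's parametric search~\cite{meg}, combined with the pairing technique of Megiddo and Dyer~\cite{meg2,dyer}. Our use of short residuals is in the spirit of lifting and iterative refinement for linear systems and linear programs~\cite{dixon,gsw}. The new ingredients are the batching of searches, the sharing of precision among the tests of one search, and the two reductions.

\section{Preliminaries}

\subsection{Problem Setup}

\paragraph{The environment.}
The states are $1,\dots,n$, with $1$ initial and $n$ terminal. Each state $s<n$ has between $1$ and $m$ actions. Action $a$ pays $r(s,a)=(r_A(s,a),r_P(s,a))\in[-1,1]^2$ to the agent and the principal. It leads to $t$ with probability $P(s,a,t)$, which is zero unless $t>s$. The input lists the $N\ge2$ positive probabilities, at most $d$ per action. All input numbers are multiples of $2^{-L}$, where $L\ge1$.

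The {\em height} of a state is the length of a longest path from it to $n$, and the {\em horizon} $H$ is the largest height. A {\em layering} is a partition $S_1,\dots,S_h$ of the nonterminal states in which every transition goes to a lower layer or to $n$. Unless we say otherwise, states are layered by height.

\paragraph{Policies and participation.}
A policy maps each history of states and actions, ending in a state, to a distribution over actions. Its {\em onward utility} after a history is the expected sum of the remaining rewards. This is a point $z=(x,y)$, where $x=x(z)$ belongs to the agent and $y=y(z)$ to the principal. A policy is {\em feasible} if $x\ge0$ after every history of positive probability. We seek a feasible policy that maximizes $y$ at the initial state.

As in~\cite{zcc22b}, we assume that the agent's favorite policy gives him nonnegative utility from every state. Following that policy after histories of probability zero satisfies the constraints there too.

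\subsection{Some Natural Approaches and What They Cost}\label{sec:natural}

The algorithm of~\cite{zcc22b} finds one critical slope per state by $O(n^2L)$ steps of bisection. Each step is a backward induction on $O(n^2L)$-bit numbers. This gives $O(n^3NL)$ operations and $\tO(n^5NL^2)$ bit operations. Tuning the precision to the horizon by Lemma~\ref{lem:size} still leaves order $n^2N$ operations at constant horizon.

Parametric search removes the dependence of the number of steps on $L$. Used alone, it still performs each backward induction separately and at full precision, which gives $\tO(mn^6L)$ bit operations. We will avoid both of these costs.

\subsection{Pareto Frontiers}

Let $K_s$ be the set of onward utilities of feasible policies started at $s$. Then $K_n=\{(0,0)\}$, and
\begin{equation}\label{eq:sets}
K_s=G_s\cap\{x\ge0\},\qquad\text{where }\ G_s=\operatorname{conv}\bigcup_a\Big(r(s,a)+\sum_tP(s,a,t)K_t\Big).
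\end{equation}
Indeed, a feasible policy consists of a distribution over first actions and a feasible continuation for each action and successor. These can be chosen freely, subject only to $x\ge0$ at $s$. By induction, all these sets are nonempty convex polygons, possibly degenerate. The upper boundary of $G_s$ is the Pareto frontier curve of~\cite{zcc22b}.

A {\em direction} is one of the following total orders on the plane. For $\lambda\ge0$, the order $\lambda^+$ compares $(\lambda x+y,\,x)$ lexicographically. For $\lambda>0$, the order $\lambda^-$ compares $(\lambda x+y,\,-x)$. Let $g_s(\alpha)$ and $k_s(\alpha)$ be the greatest points of $G_s$ and $K_s$ in direction $\alpha$. The function
\[
V_s(\lambda)=\max_{(x,y)\in G_s}(\lambda x+y)
\]
is convex and piecewise linear, with one-sided derivatives $x(g_s(\lambda^\pm))$. Its last slope is nonnegative, so it has a least minimizer $\lambda_s$ on $[0,\infty)$. We call this the {\em threshold} of $s$.

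If $\lambda_s>0$, the points $(x_s^\pm,y_s^\pm)=g_s(\lambda_s^\pm)$ satisfy $x_s^-<0\le x_s^+$. We then define the {\em weight} and the {\em pivot} of $s$ by
\[
w_s=\frac{-x_s^-}{x_s^+-x_s^-},\qquad
p_s=(1-w_s)\,g_s(\lambda_s^-)+w_s\,g_s(\lambda_s^+)=(0,y_s).
\]

\begin{lemma}[cf.~\cite{zcc22b}]\label{lem:eval}
Let $q_{s,a}(\alpha)=r(s,a)+\sum_tP(s,a,t)k_t(\alpha)$. Then $g_s(\alpha)$ is the greatest of the points $q_{s,a}(\alpha)$ in direction $\alpha$. Moreover, $k_s(\alpha)=g_s(\alpha)$ if $x(g_s(\alpha))\ge0$, and $k_s(\alpha)=p_s$ otherwise.
\end{lemma}
\begin{proof}
Directions are preserved by translation and positive scaling, so the first claim follows from~\eqref{eq:sets}. For the second, only the case $x(g_s(\alpha))<0$ needs an argument. Here $\lambda_s>0$. The point $k_s(\alpha)$ lies on the line $x=0$, since otherwise a small move toward $g_s(\alpha)$ would improve it. On this line every direction prefers larger $y$. The pivot maximizes $\lambda_sx+y$ over $G_s$, so it is the highest point of $G_s$ on the line.
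\end{proof}

\section{Our Algorithm and Analysis}

\begin{theorem}\label{thm:main}
An optimal feasible policy and its value can be computed deterministically within either of the following bounds.
\begin{enumerate}
\item[(a)] $O(\min\{nNH,\ mn^\tau H^{4-\tau}\}\log N)$ arithmetic operations and comparisons, by a strongly polynomial algorithm.
\item[(b)] $\tO(\min\{mn^{\tau+1}HL,\ n^2NHL,\ nNH^2(2d)^HL\})$ bit operations.
\end{enumerate}
\end{theorem}

We first describe the algorithm, and then prove the theorem in Section~\ref{sec:proof}.

\subsection{Overview of the Algorithm}

\paragraph{Evaluations and tests.}
Suppose the pivots below layer $j$ are known. An {\em evaluation along $\alpha$} applies Lemma~\ref{lem:eval} layer by layer. In $O(N)$ operations it finds $q_{t,a}(\alpha)$, $g_t(\alpha)$ and an action $a_t(\alpha)$ attaining $g_t(\alpha)$, for all $t$ up to layer $j$.

For $s\in S_j$ and $\theta>0$, a {\em test} at $\theta$ compares $\theta$ with $\lambda_s$. Two evaluations suffice. We have $\theta<\lambda_s$ if $x(g_s(\theta^+))<0$, and $\theta>\lambda_s$ if $x(g_s(\theta^-))\ge0$. Otherwise $\theta=\lambda_s$.

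\paragraph{Finding one threshold.}
The search keeps an open interval $(\ell,r)$ containing $\lambda_s$, and shrinks it until the best actions no longer depend on $\lambda\in(\ell,r)$. Every test at $\theta$ replaces one endpoint by $\theta$. If a test finds $\theta=\lambda_s$, the search jumps to Step~4.

\medskip\noindent\textbf{Algorithm 1} (the search for $s\in S_j$).
\begin{enumerate}
\item Evaluate along $0^+$. If $x(g_s(0^+))\ge0$, return $\lambda_s=0$. Otherwise let $(\ell,r)=(0,\infty)$.
\item While $(\ell,r)$ contains thresholds of states in lower layers, test their median. Then let $F$ be the set of states $t$ in lower layers with $\lambda_t\ge r$.
\item For $i=1,\dots,j$, treat the states $t\in S_i\setminus F$ (only $t=s$ when $i=j$) as follows.
\begin{enumerate}
\item For each $t$, list the points $q_{t,a}(\lambda^+)$ for any one $\lambda\in(\ell,r)$.
\item Repeat until every list has one entry. Pair up the entries within each list. A {\em crossing} of a pair of distinct points is a $\theta\in(\ell,r)$ at which they have equal $\theta x+y$. If there are crossings, test their median. From each pair that now has no crossing, delete the entry that is smaller throughout $(\ell,r)$, or either entry if they coincide.
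\end{enumerate}
\item Evaluate along $\lambda_s^-$ and $\lambda_s^+$, and return $\lambda_s$, $w_s$ and $p_s$.
\end{enumerate}

\paragraph{Putting the searches together.}
We run Algorithm~1 for all states, from the lowest layer up. We then evaluate along the at most $2n$ directions in
\[
\mathcal D=\{0^+\}\cup\{\lambda_s^-,\lambda_s^+:\lambda_s>0\}.
\]
Searches in the same layer are independent, and their evaluations apply the same transition matrices to different vectors. Running them in lockstep turns this work into matrix multiplication, which gives part~(a).

\subsection{Handling Numerical Issues}

The agent's utilities have $O(HL)$ bits, but our bound for the principal's is $O(nHL)$ bits, since every pivot brings a new denominator. Any of the $\tO(H)$ tests in a search might depend on all these bits.

The key observation is that a test needs high precision only when $\theta$ is very close to $\lambda_s$. In that case it reveals many digits of $\lambda_s$, and later tests need not find them again. We therefore keep an approximation of $\lambda_s$ and the residuals of backward induction at that approximation. A few passes on $O(nL)$-bit numbers either answer the current test or gain $\Theta(nL)$ bits of $\lambda_s$. The latter can happen only $O(H)$ times. So a whole search costs about as much as one exact evaluation, which gives part~(b).

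\subsection{Decoding the Policy}

The policy remembers a direction $\alpha\in\mathcal D$, initially $0^+$. On arriving at state $t$, it checks whether $x(g_t(\alpha))<0$. If so, it resets $\alpha$ to $\lambda_t^+$ with probability $w_t$, and to $\lambda_t^-$ otherwise. In either case it then plays $a_t(\alpha)$.

The memory is not always determined by the history, because $a_t(\lambda_t^-)$ and $a_t(\lambda_t^+)$ may agree. To obtain a policy in the formal sense, play each action with its conditional probability given the history. This preserves the distribution of trajectories. The posterior on $\mathcal D$ can be maintained by Bayes' rule in $O(n)$ operations per step.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{lemma}\label{lem:policy}
The decoded policy is feasible and optimal, with value $y(k_1(0^+))$.
\end{lemma}
\begin{proof}
We show by induction on height that the onward utility on arriving at $t$ with memory $\alpha$ is $k_t(\alpha)$. By the induction hypothesis, playing $a_t(\alpha')$ and leaving with memory $\alpha'$ yields $g_t(\alpha')$. So the onward utility is $g_t(\alpha)$ without a reset and $p_t$ with one. By Lemma~\ref{lem:eval}, it equals $k_t(\alpha)$ in both cases.

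Given only a history ending in $t$, the onward utility is an average of such points. It therefore lies in $K_t$ and has $x\ge0$. Finally, $k_1(0^+)$ maximizes $y$ over $K_1$.
\end{proof}

\begin{lemma}\label{lem:search}
With $h$ layers, Algorithm~1 finds $\lambda_s$ using $O(\log n)$ tests in Step~2 and $O(h\log N)$ tests in Step~3. Apart from evaluations, it uses $O(N)$ operations.
\end{lemma}
\begin{proof}
Each test in Step~2 at least halves the number of thresholds in $(\ell,r)$. Afterwards, for $\lambda\in(\ell,r)$ and $t$ in a lower layer, Lemma~\ref{lem:eval} gives
\begin{equation}\label{eq:frozen}
k_t(\lambda^\pm)=p_t\ \text{ if }t\in F,\qquad k_t(\lambda^\pm)=g_t(\lambda^\pm)\ \text{ if }t\notin F.
\end{equation}

We claim that when iteration $i$ of Step~3 begins, $k_t(\lambda^\pm)$ is constant on $(\ell,r)$ for all $t$ below layer $i$. If so, the points in Step~3(a) do not depend on $\lambda$, and one evaluation finds them. A deleted entry equals its partner or is strictly worse throughout the interval, and the interval only shrinks. Hence the last entry for $t$ is $g_t(\lambda^\pm)$ for all remaining $\lambda$. With~\eqref{eq:frozen}, this proves the claim for $i+1$.

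If iteration $j$ ended without a test hitting $\lambda_s$, then $V_s$ would be affine on an open interval containing $\lambda_s$. This contradicts $x_s^-<0\le x_s^+$, so some test hits $\lambda_s$.

To count tests, let $E$ be the sum over lists of the length minus one. A round of Step~3(b) forms at least $E/2$ pairs, each with at most one crossing. After the test, at least half of the pairs have none. So $E$ falls by at least a quarter, and each layer takes $O(\log N)$ rounds. With linear-time selection~\cite{bfprt}, a round takes $O(E)$ further operations. These costs sum geometrically, as do those of Step~2.
\end{proof}

\begin{lemma}\label{lem:size}
All coordinates of the points $q_{t,a}(\alpha)$, $g_t(\alpha)$, $k_t(\alpha)$, $p_t$, and all weights, crossings and thresholds, have $O(HL\min\{n,(2d)^H\})$ bits. The $x$-coordinates are multiples of $2^{-HL}$, and all coordinates have a common denominator of $O(nHL)$ bits.
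\end{lemma}
\begin{proof}
Coordinates lie in $[-H,H]$. Pivots have $x=0$, so by induction the $x$-coordinates at height $i$ are multiples of $2^{-iL}$. Thus $e_t=2^{HL}(x_t^+-x_t^-)$ is a positive integer of $O(HL)$ bits, and $e_tw_t$ is an integer.

We claim that each point at a state $t$ of height $i$ has denominator $2^{iL}\prod_{u\in T}e_u$, for a set $T$ of fewer than $(2d)^i$ states reachable from $t$. At height $0$, take $T$ empty. For $q_{t,a}(\alpha)$, take the union of the sets of its at most $d$ successor points. This union does not contain $t$. For $p_t$, take two such unions and add $t$. The size is at most $2d((2d)^{i-1}-1)+1<(2d)^i$, as claimed.

Taking all known pivots in $T$ gives the common denominator. Crossings and positive thresholds are ratios of coordinate differences of two points.
\end{proof}

A {\em pass on $\beta$-bit numbers} visits the layers in order. In each layer it computes the sums $\sum_{t'}P(t,a,t')v_{t'}$, and then receives $O(\beta)$-bit integers $v_t$ for the states of that layer. These integers may depend on the sums.

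\begin{lemma}\label{lem:pass}
For $\beta\ge nL$, a pass takes $\tO(\beta\min\{N,mn^{\tau-1}\})$ bit operations.
\end{lemma}
\begin{proof}
Direct summation gives the first bound. For the second, write each $v_t$ as a row of $O(\beta/L)$ signed digits of $L$ bits. Consider a range of consecutive layers with $\nu$ states. Split it into a lower part, one middle layer and an upper part, where each of the two parts has at most $\nu/2$ states. Recurse on the lower part and add its contribution to the sums in the rest of the range. Receive the values of the middle layer and add their contribution to the upper part. Then recurse on the upper part.

Each contribution is a product of integer matrices of dimensions at most $m\nu\times\nu$ and $\nu\times O(\beta/L)$, with $O(L)$-bit entries. It splits into $O(m\beta/(L\nu))$ square products of cost $\tO(\nu^\tau L)$ each, for a total of $\tO(m\nu^{\tau-1}\beta)$. The recursion has depth $O(\log n)$, and at each depth $\sum\nu^{\tau-1}\le n^{\tau-1}$.
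\end{proof}

The next lemma is the amortization promised above.

\begin{lemma}\label{lem:tests}
All tests in Step~3 of one search can be answered exactly by $O(H\log N)$ passes on $nL$-bit numbers and $\tO(nHL\min\{N,mn\})$ further bit operations.
\end{lemma}
\begin{proof}
\emph{A function with a sharp minimum.}
For real $\lambda$, let $W_n(\lambda)=0$ and $W_t(\lambda)=y_t$ for $t\in F$. For $s$ and the other states in lower layers, let
\[
W_t(\lambda)=\max_a\Big(\lambda r_A(t,a)+r_P(t,a)+\sum_{t'}P(t,a,t')W_{t'}(\lambda)\Big).
\]
Each $W_t$ is convex and piecewise linear, and its slopes are multiples of $2^{-HL}$ in $[-H,H]$. By~\eqref{eq:frozen}, $W_s=V_s$ near $\lambda_s$. Put $\gamma=2^{-HL-1}$. Since $x_s^-\le-2\gamma$ and $x_s^+\ge0$, the function $W_s(\lambda)+\gamma\lambda$ has slope at most $-\gamma$ to the left of $\lambda_s$, and at least $\gamma$ to the right.

Let $\Gamma=(H+1)/\gamma$ and $Z=2^{7nL}$. Then $Z\ge16\Gamma$, and
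\[
\lambda_s=\frac{y_s^--y_s^+}{x_s^+-x_s^-}\le 2H\cdot2^{HL}\le\Gamma.
\]

\emph{Rounded values.}
For integers $i\ge0$ and $\Lambda$, let $U^i_n(\Lambda)=0$ and $U^i_t(\Lambda)=\fl{Z^iy_t}$ for $t\in F$. Otherwise let
\[
U^i_t(\Lambda)=\max_a\Big\lfloor\Lambda r_A(t,a)+Z^ir_P(t,a)+\sum_{t'}P(t,a,t')U^i_{t'}(\Lambda)\Big\rfloor .
\]
Induction on height gives
\begin{equation}\label{eq:err}
0\le Z^iW_t(\Lambda/Z^i)-U^i_t(\Lambda)\le H.
\end{equation}
Put $\Phi^i(\Lambda)=U^i_s(\Lambda)+\gamma\Lambda$. Over a distance $\Gamma$ on one side of $Z^i\lambda_s$, the unrounded version of $\Phi^i$ changes by at least $\gamma\Gamma>H$. Hence
\begin{equation}\label{eq:sign}
\begin{aligned}
\Phi^i(\Lambda+\Gamma)\ge\Phi^i(\Lambda)&\ \Longrightarrow\ Z^i\lambda_s<\Lambda+\Gamma,\\
\Phi^i(\Lambda+\Gamma)<\Phi^i(\Lambda)&\ \Longrightarrow\ Z^i\lambda_s>\Lambda.
\end{aligned}
\end{equation}

\emph{Answering a test.}
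From one test to the next we keep a level $i$ and an integer $\Lambda$ with $|\Lambda-Z^i\lambda_s|\le\Gamma+1$. Initially $i=\Lambda=0$. Given $\theta$, let $\Theta=\fl{Z^{i+1}\theta}$ and apply the first rule that fits.
\begin{enumerate}
\item[(i)] If $|\Theta-Z\Lambda|>(\Gamma+2)Z$, then $|Z^i\theta-\Lambda|>\Gamma+1$. So $\theta-\lambda_s$ has the sign of $\Theta-Z\Lambda$.
\item[(ii)] If $\Phi^{i+1}(\Theta)\ge\Phi^{i+1}(\Theta-\Gamma)$, then $\lambda_s<\theta$ by~\eqref{eq:sign}.
\item[(iii)] If $\Phi^{i+1}(\Theta+1+\Gamma)<\Phi^{i+1}(\Theta+1)$, then $\lambda_s>\theta$ by~\eqref{eq:sign}.
\item[(iv)] Otherwise~\eqref{eq:sign} gives $\Theta-\Gamma<Z^{i+1}\lambda_s<\Theta+1+\Gamma$. Replace $(i,\Lambda)$ by $(i+1,\Theta)$ and repeat with the same $\theta$.
\end{enumerate}
Right after rule~(iv) we have $|\theta-\lambda_s|<(\Gamma+1)Z^{-i}$. By Lemma~\ref{lem:size}, $\theta$ and $\lambda_s$ are equal or differ by at least $2^{-O(nHL)}$. So when $i$ reaches a suitable $J=O(H)$, we report equality and the search ends. Rule~(iv) is thus applied $O(H)$ times in the whole search, and each of the other rules ends a test.

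\emph{Keeping the numbers short.}
The rules compare values of $\Phi^{i+1}$ at four integers of the form $Z\Lambda+\xi$, with $|\xi|\le Z^2$. It suffices to compute
\[
u_t=U_t^{i+1}(Z\Lambda+\xi)-ZU_t^i(\Lambda),
\]
because the term $ZU^i_s(\Lambda)$ cancels in each comparison. By~\eqref{eq:err} and the bound on slopes, $|u_t|\le H|\xi|+HZ\le Z^3/4$. For $t\notin F$ we store the residuals
\[
R(t,a)=\Lambda r_A(t,a)+Z^ir_P(t,a)+\sum_{t'}P(t,a,t')U^i_{t'}(\Lambda)-U^i_t(\Lambda).
\]
These are multiples of $2^{-L}$ smaller than $1$, and they are nonnegative for maximizing actions. At level $0$ one pass computes them. For $t\in F$, the number $u_t$ is a base-$Z$ digit of $y_t$. For the other states, $u_t$ and the residuals $R'$ at $(i+1,Z\Lambda+\xi)$ satisfy
\begin{align*}
u_t&=\max_a\Big\lfloor ZR(t,a)+\xi r_A(t,a)+\sum_{t'}P(t,a,t')u_{t'}\Big\rfloor,\\
R'(t,a)&=ZR(t,a)+\xi r_A(t,a)+\sum_{t'}P(t,a,t')u_{t'}-u_t.
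\end{align*}
If $R(t,a)<-Z^3$, then $R'(t,a)<-Z^4+Z^2+Z^3/2<-Z^3$. Such an action is not a maximizer at any later level, so we stop storing its residual. All other residuals have $O(nL)$ bits.

Each $\xi$ therefore costs one pass on $nL$-bit numbers and $\tO(nL)$ work per state-action pair. Rule~(iv) keeps the residuals $R'$ computed for $\Theta$. Finding $\Theta$ and $\xi$ costs $\tO(nHL)$ each time, and so does finding the first $J$ digits of one $y_t$. There are between $n-1$ and $\min\{N,mn\}$ state-action pairs, and $H<n$, so the stated bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Correctness follows from Lemmas~\ref{lem:policy} and~\ref{lem:search}.

\emph{Part (a).}
The searches use $O(nH\log N)$ evaluations in total, which gives the bound $O(nNH\log N)$.

For the other bound, put $b=\lceil n/H\rceil$ and split the height classes into layers of at most $b$ states. There are at most $2H$ layers. Run the searches of a layer in lockstep. By Lemma~\ref{lem:search} they need $O(H\log N)$ batches of at most $b$ evaluations each.

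Within a batch, the points $q_{t,a}$ of one layer come from multiplying a matrix of dimensions at most $bm\times n$ by one of dimensions at most $n\times2b$. This takes $O(mHb^\tau)$ operations, which dominates the $O(mb^2)$ comparisons. A batch thus costs $O(mH^2b^\tau)$. There are $O(H^2\log N)$ batches overall, including those for $\mathcal D$. The total is $O(mn^\tau H^{4-\tau}\log N)$, plus $O(mn^2)$ for handling lists.

Neither implementation inspects the bits of the input. By Lemma~\ref{lem:size} all numbers have polynomial length, and fast matrix multiplication preserves this. For arbitrary rational inputs, replace $2^L$ in that lemma by a common denominator. So the algorithm is strongly polynomial.

\emph{Part (b).}
The third bound follows from the $O(nNH\log N)$ operation count and Lemma~\ref{lem:size}.

For the first two, layer by height and put $\mu=\min\{N,mn^{\tau-1}\}$. Store coordinates as integers over the common denominator of Lemma~\ref{lem:size}, rescaling the pivots after each search. By Lemma~\ref{lem:pass} with $\beta=nHL$, an evaluation takes $\tO(\mu nHL)$ bit operations, including its comparisons.

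Steps 1, 2 and 4 use $O(\log n)$ evaluations. All executions of Step~3(a) in one search together form one pass per coordinate, because $k_t$ is fixed once the layer of $t$ has been treated. Handling the lists takes $O(\min\{N,mn\})$ operations on $O(nHL)$-bit numbers. By Lemmas~\ref{lem:pass} and~\ref{lem:tests}, the tests of Step~3 take $\tO(H\cdot\mu nL)$ bit operations. One search therefore costs $\tO(\mu nHL)$. All searches and the final evaluations cost $\tO(\mu n^2HL)$.
\end{proof}

\section{Matching Lower Bounds}

Both reductions use one gadget. It turns a participation constraint into an evaluation of $V_t$ at a slope of our choice. Many copies of the gadget can share the environment below $t$.

For $\lambda\in[0,1]$, the {\em probe} $(t,\lambda)$ consists of two new states $z$ and $z'$. State $z$ has one action, which pays $(-1/2,\lambda/2)$ and moves to $t$ or $z'$ with equal probability. State $z'$ has two terminating actions, which pay $(0,0)$ and $(1,-\lambda)$.

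\begin{lemma}\label{lem:probe}
Suppose that along every path from $t$, the agent's rewards are nonnegative and sum to at most $1$. Then the principal's optimal value from $z$ is $V_t(\lambda)/2$.
\end{lemma}
\begin{proof}
Here $K_t=G_t$. A policy chooses $(x,y)\in G_t$ and $(x',-\lambda x')\in K_{z'}$, with $x'\in[0,1]$. Its onward utility at $z$ is $\frac12(x+x'-1,\ y+\lambda(1-x'))$. Participation means $1-x'\le x$, so the principal gets at most $(y+\lambda x)/2$. She attains this with $x'=1-x\in[0,1]$.
\end{proof}

\subsection{Dense Environments}

\begin{theorem}\label{thm:mm}
Suppose a deterministic algorithm uses $+,-,\times,\div$ and comparisons, and computes the optimal value of every $n$-state environment with $m=2$ and $H=6$ in at most $C(n)$ operations, whatever $L$ is. Then $C(n)=\Omega(n^\omega)$.
\end{theorem}

The proof uses three standard facts about straight-line programs over $\mathbb R$, in which linear operations are free (see~\cite{bcs}).
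\begin{itemize}
\item If a rational function can be computed with $C$ multiplications and divisions, then all its first partial derivatives can be computed with $3C$~\cite{bs}.
\item If a bilinear map can be computed with $C$ multiplications and divisions, then its rank is at most $2C$~\cite{str}.
\item The rank of $k\times k$ matrix multiplication is at least $k^\omega$.
\end{itemize}

\begin{proof}
Let $k$ be the largest power of two with $6k+2\le n$. Create four groups of $k$ states. State $j$ of group~4 has two terminating actions, which pay $(0,0)$ and $(1,-(j-1)/k)$. Its function $V$ at slope $i/k$ equals
\[
T_{ji}=\max\{0,(i-j+1)/k\}.
\]
The matrix $T$ is triangular with nonzero diagonal, so it is invertible.

For $c=1,2,3$, each state of group $c$ has one action with zero reward. It moves to group $c+1$ according to a $k\times k$ matrix $X_c$ with entries in $(0,1/k)$, and otherwise terminates. If $t_i$ is state $i$ of group~1, then $V_{t_i}(i/k)=(X_1X_2X_3T)_{ii}$.

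The initial state pays nothing and moves uniformly to the probes $(t_i,i/k)$, for $i=1,\dots,k$. This environment has $6k+2$ states and horizon six, and we pad it with unreachable states. By Lemma~\ref{lem:probe}, its optimal value is
\[
f(X_1,X_2,X_3)=\frac1{2k}\operatorname{tr}(X_1X_2X_3T).
\]

On these inputs the algorithm has finitely many computation paths. The admissible dyadic triples $(X_1,X_2,X_3)$ are Zariski dense in $\mathbb R^{3k^2}$, so those that follow some one path are Zariski dense too. That path is a straight-line program whose output agrees with $f$ on a dense set, and hence equals $f$.

The derivatives of $2kf$ with respect to $X_1$ are the entries of $X_2X_3T$. Multiplying by the fixed matrix $T^{-1}$ is a linear operation, and it yields $X_2X_3$. The three facts now give $6C(n)\ge k^\omega$.
\end{proof}

\subsection{Sparse Environments}

In the Orthogonal Vectors problem we are given two lists of $M$ vectors in $\{0,1\}^D$, and must decide whether some vector of the first is orthogonal to some vector of the second. Under SETH, for $D=\Theta(\log^2M)$ and any $\delta>0$, this cannot be done in time $O(M^{2-\delta})$ on a word RAM~\cite{wil}.

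\begin{theorem}\label{thm:ov}
Fix $c\ge1$ and $\delta\in(0,1)$. Under SETH, no word-RAM algorithm computes the optimal value in time $O((nN)^{1-\delta})$, even if $H=4$, $N=n^{c+o(1)}$, $d=O(\log^2n)$ and $L=O(\log n)$. The same holds for approximating the value within $n^{-3}$, and for finding an optimal first action.
\end{theorem}

On these instances, Theorem~\ref{thm:main}(b) gives an exact solution in time $\tO(nN)$.

\begin{proof}
Take $D$ to be a power of two, and let $k$ be the largest power of two not exceeding $M^{1/c}$. Split the first list into $\lceil M/k\rceil$ blocks of $k$ vectors, repeating vectors if necessary. We build one environment for each block $v_1,\dots,v_k$. Put $\theta_i=i/k$ and $\eta=1/(2k^2)$, and give each vector an extra coordinate $v_{i0}=0$.

Create states $s_0,\dots,s_D$, each with $k$ terminating actions. Action $i'$ of $s_j$ pays $(\theta_{i'},\,-\theta_{i'}^2/2-\eta v_{i'j})$. At slope $\theta_i$ it scores
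\[
\theta_i^2/2-(\theta_i-\theta_{i'})^2/2-\eta v_{i'j}.
\]
For $i'\ne i$ this is at most $\theta_i^2/2-\eta$. So $i'=i$ is a best action, and $V_{s_j}(\theta_i)=\theta_i^2/2-\eta v_{ij}$.

Next create a state $t$ with one action of zero reward for each vector $v'$ of the second list. This action moves to $s_j$ with probability $v'_j/D$ for $j\ge1$, and to $s_0$ otherwise. Then
\[
V_t(\theta_i)=\frac{\theta_i^2}2-\frac\eta D\min_{v'}\langle v_i,v'\rangle.
\]

The initial state has $k+1$ actions. Action $i\le k$ pays $(0,-\theta_i^2/4)$ and enters the probe $(t,\theta_i)$. By Lemma~\ref{lem:probe}, it is worth $-\frac\eta{2D}\min_{v'}\langle v_i,v'\rangle$ to the principal. The last action pays $(0,-\frac\eta{4D})$ and terminates.

If the block contains a vector with an orthogonal partner, the optimal value is $0$ and no optimal policy uses the last action. Otherwise the value is $-\frac\eta{4D}$ and only the last action is optimal. We have $n=2k+D+4$ and $M\le N=O(MD)$. So the parameters are as stated, and the gap exceeds $2n^{-3}$ for large $M$.

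With the assumed algorithm, building and solving all the environments takes time
\[
O\Big(\frac Mk\big(MD+(kMD)^{1-\delta}\big)\Big)=O\big((M^{2-1/c}+M^{2-\delta})D\big),
\]
which contradicts SETH.
\end{proof}

\section{Future Research}

Our lower bounds use constant horizon, and the right dependence on $H$ remains open. For $H=\Theta(n)$ and constant $m$, the arithmetic complexity lies between $\Omega(n^\omega)$ and $O(n^4\log n)$. Lemma~\ref{lem:tests} makes a search as cheap as polylogarithmically many evaluations when bits are counted. An analogue for arithmetic operations would give $\tO(nN)$ operations at every horizon.

It is also open whether dense environments with constant horizon can be solved exactly in $\tO(mn^\tau L)$ bit operations. Our bound is larger by a factor of $n$, because the denominators of the pivots accumulate.

\begin{thebibliography}{99}\small
\bibitem{adv} J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu and R. Zhou. More asymmetry yields faster matrix multiplication. SODA, 2025.
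\bibitem{bs} W. Baur and V. Strassen. The complexity of partial derivatives. {\em Theoret. Comput. Sci.} 22, 1983.
\bibitem{bfprt} M. Blum, R. Floyd, V. Pratt, R. Rivest and R. Tarjan. Time bounds for selection. {\em J. Comput. Syst. Sci.} 7, 1973.
\bibitem{bcs} P. B\"urgisser, M. Clausen and M. A. Shokrollahi. {\em Algebraic Complexity Theory}, Chapters 7, 14 and 15. Springer, 1997.
\bibitem{cdhs} K. Chatterjee, W. Dvo\v{r}\'ak, M. Henzinger and A. Svozil. Algorithms and conditional lower bounds for planning problems. arXiv:1804.07031, 2018.
\bibitem{dixon} J. Dixon. Exact solution of linear equations using $p$-adic expansions. {\em Numer. Math.} 40, 1982.
\bibitem{dyer} M. Dyer. Linear time algorithms for two- and three-variable linear programs. {\em SIAM J. Comput.} 13, 1984.
\bibitem{gm} J. Gan and D. Mandal. Subprocess-constrained Markov decision processes. arXiv:2611.21471, 2026.
\bibitem{gsw} A. Gleixner, D. Steffy and K. Wolter. Iterative refinement for linear programming. {\em INFORMS J. Comput.} 28, 2016.
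\bibitem{mm} A. Marcet and R. Marimon. Recursive contracts. {\em Econometrica} 87, 2019.
\bibitem{meg} N. Megiddo. Applying parallel computation algorithms in the design of serial algorithms. {\em J. ACM} 30, 1983.
\bibitem{meg2} N. Megiddo. Linear-time algorithms for linear programming in $\mathbb R^3$ and related problems. {\em SIAM J. Comput.} 12, 1983.
\bibitem{oai} OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.
\bibitem{str} V. Strassen. Vermeidung von Divisionen. {\em J. Reine Angew. Math.} 264, 1973.
\bibitem{tw} J. Thomas and T. Worrall. Self-enforcing wage contracts. {\em Rev. Econ. Stud.} 55, 1988.
\bibitem{wil} R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. {\em Theoret. Comput. Sci.} 348, 2005.
\bibitem{zcc22a} H. Zhang, Y. Cheng and V. Conitzer. Planning with participation constraints. AAAI, 2022.
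\bibitem{zcc22b} H. Zhang, Y. Cheng and V. Conitzer. Efficient algorithms for planning with participation constraints. EC, 2022. arXiv:2205.07767.
\bibitem{zcc23} H. Zhang, Y. Cheng and V. Conitzer. Efficiently solving turn-taking stochastic games with extensive-form correlation. EC, 2023. arXiv:2412.16934.
\end{thebibliography}

\end{document}
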